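\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\def\bbR{\mathbb{R}}
\def\T{\mathrm{T}}
\def\F{\mathrm{F}}
\def\St{\mathrm{St}(p,n)}
\def\eps{\varepsilon}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}

\title{Two Thresholds for Rounding with Polynomial Fill-in\\ on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for sparse optimization on the Stiefel manifold return two $n\times p$ matrices: an orthonormal $X$ and a sparse $Z$. We study when they can be rounded to one matrix with both properties. Suppose that $Z$ has at most $s$ nonzeros in each row and column, that it has at least $\nu p$ zero rows, and that $\|X-Z\|_2\le\eps$. If $\eps\le1/s$ and $\nu\ge s$, an explicit formula gives an exactly orthonormal matrix within $5\eps$ of $Z$ with at most $2s^4$ nonzeros per column. It needs no constraint qualification. Both conditions are necessary up to logarithmic factors. More precisely, let $\eps=s^{-a}$ and $\nu=s^b$ with $a,b>0$, and allow a Frobenius error of $20\eps\sqrt p$. In the worst case over all dimensions, a number of nonzeros per column polynomial in $s$ suffices if and only if $a\ge1$ and $b\ge1$. For $a<1$ it does not suffice even when the error may be as large as $\sqrt p/10$. When exactly one of the two conditions fails, we determine the logarithm of the necessary number of nonzeros up to a factor $O(\log s)$.
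\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the output of splitting methods for the problem
\begin{equation}\label{eq:prob}
\min_{X\in\St} f(X)+r(X),\qquad \St=\{X\in\bbR^{n\times p}\mid X^{\T}X=I_p\},
\end{equation}
where $\nabla f$ is $L_f$-Lipschitz continuous and $r(X)=\mu\sum_{ij}|X_{ij}|$. Such a method keeps one variable $X$ on the manifold and obtains a second variable $Z$ by soft thresholding. Call a matrix \emph{$s$-sparse} if each of its rows and columns has at most $s$ nonzeros, and call a zero row of $Z$ a \emph{spare row}. We describe the output by three parameters.

\begin{assumption}\label{as:pair}
For an integer $s\ge2$ and real numbers $0<\eps\le1/2$ and $\nu\ge0$, the matrices $X\in\St$ and $Z\in\bbR^{n\times p}$ satisfy the following.
\begin{enumerate}
\item[(i)] $Z$ is $s$-sparse.
\item[(ii)] $\|X-Z\|_2\le\eps$.
\item[(iii)] $Z$ has at least $\nu p$ spare rows.
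\end{enumerate}
\end{assumption}

A \emph{rounding} of such a pair is a matrix $W\in\St$ with $\|W-Z\|_{\F}\le20\eps\sqrt p$. Since $\|X\|_{\F}=\sqrt p$, this asks for a relative error of the order of the constraint violation. The worst-case number of nonzeros per column is
\begin{equation}\label{eq:Phi}
\Phi(s,\eps,\nu)=\sup_{n,p,X,Z}\ \min\{\nnz(W)/p \mid W\text{ is a rounding of }(X,Z)\},
\end{equation}
where the supremum is over all pairs, of all sizes, that satisfy Assumption~\ref{as:pair}.

\medskip
{\bf Motivation and our contributions}.
One solves \eqref{eq:prob} in order to obtain a basis that is both sparse and orthonormal. The NEPvADMM method of Wang, Wang, Xu and Li \cite{WWXL} can return either $X$ or $Z$, and its authors report the distance between the two in their experiments. They observe that this distance grows with $\mu$. A convergence theorem can show that the distance becomes small, but it does not produce a single matrix with both properties. Thresholding $X$ destroys orthonormality, and the polar factor of $Z$ can be dense on all nonzero rows of $Z$. So it is not clear how small the violation has to be before the output certifies a nearby sparse orthonormal basis.

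We answer this question when polynomial fill-in is allowed. The main result, Theorem~\ref{th:main}, says that for fixed $a,b>0$ and $s\to\infty$,
\[
\Phi(s,s^{-a},s^{b})\ \text{is bounded by a polynomial in }s
\quad\Longleftrightarrow\quad a\ge1\ \text{and}\ b\ge1 .
\]
It has three parts.
\begin{enumerate}
\item[(1)] \emph{An explicit rounding.} If $\eps\le1/s$ and $\nu\ge s$, one Newton--Schulz step can be completed on the spare rows to an exactly orthonormal, $2s^4$-sparse matrix. This takes $O(ps^4)$ operations, and the error is at most five times the violation. The condition $\eps\le1/s$ may be replaced by $\|X-Z\|_{\F}\le1/2$, which is implied by the stationarity criterion of \cite{WWXL} at any tolerance up to $1/2$.
\item[(2)] \emph{The threshold for the violation.} For small $\eps$, rounding can require $\exp(\Omega(\sqrt{\eps s}))$ nonzeros per column, however many spare rows there are. For $\eps=s^{-a}$ with $a<1$, superpolynomial fill-in can be forced even at relative error $1/10$.
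\item[(3)] \emph{The threshold for the spare rows.} Rounding can require $\exp(\Omega(s/(\nu+1)))$ nonzeros per column, however small $\eps$ is. Thus the regime $p\ll n$, on which \cite{WWXL} focuses, matters for the existence of a sparse answer.
\end{enumerate}
If $\nu\ge2$ and only one threshold is violated, our algorithms match the corresponding lower bound up to a factor $O(\log s)$ in the exponent.

\medskip
{\bf Organization}.
Section~\ref{sec:lit} describes earlier work. Section~\ref{sec:round} develops the rounding algorithm, and Section~\ref{sec:batch} adapts it to fewer spare rows. Section~\ref{sec:lower} proves the lower bounds and the main theorem. Section~\ref{sec:app} returns to problem \eqref{eq:prob}, and Section~\ref{sec:concl} concludes.

\medskip
{\bf Notation}.
We write $\|\cdot\|_2$ and $\|\cdot\|_{\F}$ for the spectral and Frobenius norms, $\langle A,B\rangle=\tr(A^{\T}B)$, and $\nnz(A)$ for the number of nonzeros of $A$. The matrix $|A|$ is the entrywise absolute value, $[A;B]$ is $A$ stacked on $B$, and $e_i$ is the $i$th coordinate vector. The polar factor of a matrix $Z$ of full column rank is $Z(Z^{\T}Z)^{-1/2}$. Its spectral distance from $Z$ is $\max_i|\sigma_i(Z)-1|$, where the $\sigma_i(Z)$ are the singular values. The girth of a graph is the length of its shortest cycle.

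\section{Literature Review}\label{sec:lit}
Related work falls into two groups.

\subsection{Work on Splitting Methods}
The methods SOC \cite{LO}, MADMM \cite{KGB}, RADMM \cite{LMS}, NEPvADMM \cite{WWXL} and ARADMM \cite{DJHW} all separate sparsity from orthonormality. Where complexity bounds are available, they count the violation as one block of a KKT residual.

Recent analyses show that the two structures do not meet regularly. Si, Deng and Huang \cite{SDH} prove an $O(\epsilon^{-2})$ iteration bound under a compatibility condition, and show that the entrywise $\ell_1$-norm violates it for $p\ge2$. Lin, Yang, Chen and Ma \cite{LYCM} prove convergence under a subtransversality condition, and give a nonconvergent example on a Stiefel manifold where it fails. Chen and Huang \cite{CH} handle supports that are not transverse to the manifold by perturbing the orthogonality constraints. Chen, He and Zhang \cite{CHZ} give error bounds for the related sign-constrained Stiefel manifold. We keep the orthogonality constraints exact and let the support grow. This yields a Lipschitz error bound with an absolute constant.

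\subsection{Work on Sparse Orthogonal Matrices}
Cheon and Shader \cite{CS} study how sparse an exactly orthogonal matrix with a full row can be. The closest approximation results come from quantum computing. Osborne \cite{Os} compares exact and approximate locality of unitary matrices on graphs, and Jordan and Wocjan \cite{JW} approximate sparse unitary matrices by quantum circuits. These constructions use product formulas whose length grows with the required accuracy. Our bound $2s^4$ does not depend on the accuracy.

We borrow several tools. Section~\ref{sec:round} uses the factor-width-two decomposition of scaled diagonally dominant matrices \cite{BCPT}, and the trigonometric identity behind oblivious amplitude amplification \cite{BCCKS,GSLW}. Section~\ref{sec:batch} uses a block form of Paige's augmented orthogonal matrix \cite{Pa}. The locally positive kernel in Section~\ref{sec:viol} follows the integrality-gap constructions of \cite{FK,CMM}, and the use of Bernstein's inequality there follows the polynomial method \cite{BBCMW}.

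\section{The Rounding Approach}\label{sec:round}
In this section $Z$ is $s$-sparse with $s\ge2$ and has no zero column. Put $\Gamma=Z^{\T}Z$ and $E=\Gamma-I$. Each row of $\Gamma$ has at most $1+s(s-1)\le s^2$ nonzeros, including a nonzero diagonal entry. We first complete a multiple of $Z$ to an orthonormal matrix. We then rotate almost all the weight back onto the rows of $Z$.

\subsection{The Completion Subproblem}
For a vector $u\in\bbR^p$ with positive entries, let $\omega(u)=\max_i(|\Gamma|u)_i/u_i$.

\begin{lemma}\label{le:factor}
If $\alpha^2\ge\omega(u)$, there is a matrix $R$ with $R^{\T}R=\alpha^2I-\Gamma$ that has at most $\nnz(Z)$ rows, at most $s$ nonzeros per row, and at most $s^2$ nonzeros per column.
\end{lemma}

\begin{proof}
For $i<j$ with $\Gamma_{ij}\ne0$, and for every $i$, define
\[
y_{ij}=|\Gamma_{ij}|^{1/2}\Big(\sqrt{u_j/u_i}\,e_i-\sgn(\Gamma_{ij})\sqrt{u_i/u_j}\,e_j\Big),\qquad
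y_i=\big(\alpha^2-(|\Gamma|u)_i/u_i\big)^{1/2}e_i .
\]
Comparing entries gives $\sum y_{ij}y_{ij}^{\T}+\sum y_iy_i^{\T}=\alpha^2I-\Gamma$. Let $J_l$ be the support of the $l$th row of $Z$. Each of these vectors is supported in some $J_l$, and we assign it to one such $l$. The outer products assigned to $l$ add up to a positive semidefinite matrix supported on $J_l\times J_l$. Its Cholesky factor $R_l$ has at most $|J_l|$ rows, all supported in $J_l$. Stack the $R_l$ to form $R$. The bounds follow because $\sum_l|J_l|=\nnz(Z)$, $|J_l|\le s$, and each index lies in at most $s$ of the sets $J_l$.
\end{proof}

We use two choices of $u$. Let $u^{(1)}$ be the vector of ones. Let $u^{(2)}_i$ be the Euclidean norm of the $i$th row of $E$, or $1$ if that row is zero.

\begin{lemma}\label{le:omega}
If $X\in\St$ and $\|X-Z\|_2\le\eps\le1/2$, then
\[
\omega(u^{(1)})\le1+\tfrac52\eps s,\qquad \omega(u^{(2)})\le1+\tfrac52\|X-Z\|_{\F}.
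\]
\end{lemma}

\begin{proof}
From $E=Z^{\T}(Z-X)+(Z-X)^{\T}X$ we get $\|E\|\le\frac52\|X-Z\|$ in both norms. A row of $E$ has at most $s^2$ nonzeros, so its $\ell_1$-norm is at most $s\|E\|_2$. Since $E$ is symmetric, $E_{ij}\neq0$ implies that row $j$ is nonzero. The Cauchy--Schwarz inequality therefore gives $(|E|u^{(2)})_i\le u^{(2)}_i\|E\|_{\F}$. Finally, $|\Gamma|\le I+|E|$ entrywise.
\end{proof}

\subsection{The Rounding Algorithm}
For odd $m$ there are polynomials $P_m$ and $Q_m$ of degree $(m-1)/2$ with
\[
\sin m\theta=\sin\theta\,P_m(\sin^2\theta),\qquad \cos m\theta=\cos\theta\,Q_m(\sin^2\theta).
\]
They satisfy
\begin{equation}\label{eq:pell}
xP_m(x)^2+(1-x)Q_m(x)^2=1 .
\end{equation}
Algorithm~\ref{alg:round} combines this identity with Lemma~\ref{le:factor}.

\begin{algorithm}[ht]
\caption{Sparse orthonormal rounding}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE an $s$-sparse $Z\in\bbR^{n\times p}$ with no zero column and at least $\nnz(Z)$ spare rows;
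\ENSURE $W\in\St$.
\STATE form $\Gamma=Z^{\T}Z$, and let $u\in\{u^{(1)},u^{(2)}\}$ minimize $\omega(u)$;
\STATE let $m\ge3$ be the least odd integer for which $\alpha=1/\sin(\pi/(2m))$ satisfies $\alpha^2\ge\omega(u)$;
\STATE compute $R$ by Lemma~\ref{le:factor};
\STATE form $\widehat R\in\bbR^{n\times p}$ by placing the rows of $R$ at spare rows of $Z$, with zeros elsewhere;
\RETURN $W=\alpha^{-1}\big[ZP_m(\Gamma/\alpha^2)+\widehat R\,Q_m(\Gamma/\alpha^2)\big]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:round}
In Algorithm~\ref{alg:round}, $m\le\max\{3,\,2+\frac\pi2\sqrt{\omega(u)}\}$. The output $W$ lies in $\St$ and is $2s^{m+1}$-sparse. For every $X\in\St$,
\begin{equation}\label{eq:lip}
\|W-Z\|\le(1+\pi^2/3)\,\|X-Z\|\le5\|X-Z\|
\end{equation}
in both the spectral norm and the Frobenius norm.
\end{theorem}

\begin{proof}
The bound on $m$ follows from $\alpha\ge2m/\pi$. Let $G=\Gamma/\alpha^2$, so that $0\preceq G\preceq I$ by Lemma~\ref{le:factor}. Since $Z^{\T}\widehat R=0$, identity \eqref{eq:pell} gives
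\[
W^{\T}W=GP_m(G)^2+(I-G)Q_m(G)^2=I .
\]
The matrices $P_m(G)$ and $Q_m(G)$ are $s^{m-1}$-sparse, so $W$ is $(s^m+s^{m+1})$-sparse.

In the same way,
\[
(W-Z)^{\T}(W-Z)=G\,(P_m(G)-\alpha I)^2+(I-G)Q_m(G)^2 .
\]
Write a singular value of $Z$ as $\sigma=\alpha\sin\theta$ with $\theta\in[0,\pi/2]$. The corresponding singular value of $W-Z$ is the distance in the plane from $(\sin m\theta,\cos m\theta)$ to $(\sigma,0)$. Let $\theta_0=\pi/(2m)\le\pi/6$. By the triangle inequality through $(1,0)$, this distance is at most $m|\theta-\theta_0|+|\sigma-1|$.

The sine is concave on $[0,\pi/2]$. Its chord between $\theta_0$ and $\theta$ therefore has slope at least that of the chord between $\pi/6$ and $\pi/2$, which is $3/(2\pi)$. Hence
\[
|\sigma-1|=\alpha|\sin\theta-\sin\theta_0|\ge\frac{2m}{\pi}\cdot\frac{3}{2\pi}\,|\theta-\theta_0|,
\]
and the distance is at most $(1+\pi^2/3)|\sigma-1|$. By Mirsky's inequality \cite{Mi}, $\|\mathrm{diag}(\sigma_i(Z)-\sigma_i(X))\|\le\|Z-X\|$ in both norms. As $\sigma_i(X)=1$, this proves \eqref{eq:lip}.
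\end{proof}

\begin{corollary}\label{co:round}
Let Assumption~\ref{as:pair}(i) and (ii) hold, and let $Z$ have at least $\nnz(Z)$ spare rows, which is the case if $\nu\ge s$. Then the output of Algorithm~\ref{alg:round} is $s^{6+3\sqrt{\eps s}}$-sparse. If in addition $\eps\le1/s$ or $\|X-Z\|_{\F}\le1/2$, the output is
\begin{equation}\label{eq:NS}
W=\tfrac12Z(3I-\Gamma)+\tfrac12\widehat R\,(I-\Gamma),\qquad \widehat R^{\T}\widehat R=4I-\Gamma .
\end{equation}
It is then $2s^4$-sparse and is computed with $O(ps^4)$ arithmetic operations and square roots.
\end{corollary}

\begin{proof}
Condition (ii) excludes zero columns. Lemma~\ref{le:omega} gives $m\le4+3\sqrt{\eps s}$, and $2s^{m+1}\le s^{m+2}$. Under either additional condition $\omega(u)\le4$, so $m=3$ and $\alpha=2$. Here $P_3(x)=3-4x$ and $Q_3(x)=1-4x$. The Cholesky factors cost $O(\sum_l|J_l|^3)=O(ps^3)$. The largest product is $\widehat R(I-\Gamma)$, which costs $O(ps^4)$.
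\end{proof}

The first term of \eqref{eq:NS} is the Newton--Schulz step for the polar factor \cite{Hi}. The second term cancels its remaining loss of orthonormality exactly.

\section{Rounding with Fewer Spare Rows}\label{sec:batch}
When $\nu<s$, we round the columns in batches that share the same spare rows. The batches are then made orthogonal to each other with the help of $p$ further rows.

\begin{lemma}\label{le:paige}
Let $V=[V_1,\dots,V_q]\in\bbR^{n\times p}$, where each $V_j$ has orthonormal columns. Let $U$ be the strictly block upper triangular part of $V^{\T}V$, and let $C=(I+U)^{-1}=\sum_{j=0}^{q-1}(-U)^j$. Then $W=[VC;\,I-C]$ has orthonormal columns, and for every $X\in\St$,
\[
\|W-[X;0]\|_{\F}\le(1+\sqrt5)\,\|V-X\|_{\F}.
\]
\end{lemma}

\begin{proof}
Since $V^{\T}V=C^{-1}+C^{-\T}-I$, we have
\begin{equation}\label{eq:paige}
C^{\T}V^{\T}VC=C+C^{\T}-C^{\T}C .
\end{equation}
This says $W^{\T}W=I$. In particular, $\|VC\|_2\le1$ and $\|C\|_2\le2$.

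Put $\Delta=V-X$ and fix $j$. Let the subscript $j$ denote the $j$th block column, and let the subscript $<$ denote the part that belongs to the first $j-1$ blocks. Identity \eqref{eq:paige} and the two norm bounds also hold for $V_<$ and the leading submatrix $C_<$. The $j$th block column of $C$ is $[-C_<V_<^{\T}V_j;\,I;\,0]$. Therefore
\[
W_j=N_jV_j,\qquad\text{where}\quad N_j=[\,I-V_<C_<V_<^{\T};\ C_<V_<^{\T};\ 0\,].
\]
By \eqref{eq:paige}, $N_j^{\T}N_j=I$. Since $V_<^{\T}X_j=\Delta_<^{\T}X_j$,
\[
W_j-[X_j;0]=N_j\Delta_j+[-V_<C_<;\ C_<;\ 0]\,\Delta_<^{\T}X_j .
\]
Taken over all $j$, the first terms have Frobenius norm $\|\Delta\|_{\F}$. The second terms have Frobenius norm at most $\sqrt5\,\|\Delta^{\T}X\|_{\F}\le\sqrt5\,\|\Delta\|_{\F}$.
\end{proof}

\begin{theorem}\label{th:batch}
Under Assumption~\ref{as:pair} with $2\le\nu<s$, there is a rounding with at most $L^{15s/\nu}$ nonzeros in each column, where $L=s^{6+3\sqrt{\eps s}}$.
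\end{theorem}

\begin{proof}
Let $h=\lfloor\nu p/(2s)\rfloor$. If $h=0$, then $p<s$. The polar factor of $Z$ is then a rounding with at most $sp\le s^2$ nonzero rows.

Let $h\ge1$. Split the columns into $q=\lceil p/h\rceil\le5s/\nu$ batches of at most $h$ columns each. Reserve $p$ spare rows. At least $\nu p/2\ge sh$ spare rows remain, and we use them to apply Corollary~\ref{co:round} to each batch. This gives $L$-sparse blocks $V_j$ with
\[
\|V-X\|_{\F}\le(2+\pi^2/3)\,\eps\sqrt p .
\]
By Lemma~\ref{le:paige}, $\|W-[Z;0]\|_{\F}\le[(1+\sqrt5)(2+\pi^2/3)+1]\,\eps\sqrt p\le20\eps\sqrt p$. Both $VC$ and $Z$ vanish on the reserved rows. Moving $I-C$ into these rows gives a rounding in $\St$.

It remains to count nonzeros. The matrix $V$ has at most $L$ per column and at most $qL\le L^2$ per row. So a column of $U$ has at most $L^3$, and a column of $C$ has at most $qL^{3(q-1)}\le L^{3q-2}$. A column of $W$ has at most $(L+1)L^{3q-2}\le L^{3q}$.
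\end{proof}

\section{Lower Bounds and the Two Thresholds}\label{sec:lower}
Both lower bounds use matrices of one kind. Let $\mathcal G$ be a simple $d$-regular bipartite graph on $\{1,\dots,p\}$, and let $\chi_i=\pm1$ indicate the side of vertex $i$. Marcus, Spielman and Srivastava \cite{MSS} proved that for $d\ge3$ there are edge signs $\xi_{ij}=\xi_{ji}=\pm1$ for which the signed adjacency matrix has spectral norm at most $2\sqrt{d-1}$. Fix such signs, or arbitrary signs if $d\le2$. Define $K_{ij}=\chi_i\xi_{ij}/\sqrt d$ on edges and $K_{ij}=0$ elsewhere. Then
\begin{equation}\label{eq:K}
K^{\T}=-K,\qquad\|K\|_2\le2,\qquad\|K\|_{\F}^2=p .
\end{equation}
Given $s$, $\eps$ and $\nu$, set
\begin{equation}\label{eq:hard}
d=s-1,\qquad t=\sqrt{\eps/2},\qquad n=\lceil(\nu+1)p\rceil,\qquad Z=[I+tK;\,0]\in\bbR^{n\times p}.
\end{equation}
Since $Z^{\T}Z=I+t^2K^{\T}K$, the singular values of $Z$ lie in $[1,1+\eps]$. So Assumption~\ref{as:pair} holds when $X$ is the polar factor of $Z$. Only the choice of $\mathcal G$ differs between the two bounds.

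\subsection{When the Violation Is Too Large}\label{sec:viol}
Fix integers $d\ge3$ and $\ell\ge1$, and let $\mathcal G$ have girth greater than $42\,\ell\log_2d$. Erd\H os and Sachs \cite{ES} showed that there are $d$-regular graphs of girth at least $g$ with $d^{O(g)}$ vertices. Taking a bipartite double cover, we may assume $\log p=O(\ell\log^2d)$.

If $\dist(i,j)\le\ell$, the shortest path from $i$ to $j$ is unique. Let $\xi(i,j)$ be the product of its edge signs. For real $\rho$, define the symmetric matrix $M(\rho)$ by
\[
M(\rho)_{ij}=\begin{cases}\xi(i,j)\,\rho^{\dist(i,j)}&\text{if }\dist(i,j)\le\ell,\\0&\text{otherwise.}\end{cases}
\]
Its diagonal entries are $1$. It need not be positive semidefinite, but its small principal submatrices nearly are.

\begin{lemma}\label{le:local}
Let $|\rho|\le1/2$, and let $J$ be a set of at most $d^{4\ell}$ vertices. There is a positive semidefinite matrix $\widetilde M$ indexed by $J$ such that $\widetilde M_{ii}\le1$ and $|\widetilde M_{ij}-M(\rho)_{ij}|\le2^{-\ell-1}$ for all $i,j\in J$.
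\end{lemma}

\begin{proof}
Let $\mathcal H$ be the subgraph formed by $J$ and all shortest paths of length at most $\ell$ between vertices of $J$. It has at most $\ell|J|^2\le d^{9\ell}$ vertices. Declare each edge of $\mathcal H$ open independently with probability $|\rho|$.

Let $h=\lceil20\,\ell\log_2d\rceil$, and call an outcome \emph{good} if no path with $h$ edges is open. The girth exceeds $2h$, so such a path is determined by its endpoints. An outcome therefore fails to be good with probability at most $d^{18\ell}2^{-h}\le2^{-\ell-1}$.

In a good outcome the open edges form a forest. Every open path has fewer than $h$ edges, so it is the unique shortest path in $\mathcal G$ between its endpoints. Let $A_{ij}$ be the product of the numbers $\sgn(\rho)\xi$ over the edges of the open path from $i$ to $j$. Let $A_{ij}=0$ if there is no such path. On each tree of the forest, $A$ is the outer product of a sign vector with itself, so $A\succeq0$. In all other outcomes put $A=0$. Let $\widetilde M$ be the expectation of $A$, restricted to $J$.

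If $\dist(i,j)\le\ell$, the shortest path lies in $\mathcal H$ and is open with probability $|\rho|^{\dist(i,j)}$. So $\widetilde M_{ij}$ differs from $M(\rho)_{ij}$ by at most the probability of an outcome that is not good. If $\dist(i,j)>\ell$, then $A_{ij}\ne0$ requires one specific path of length greater than $\ell$ to be open. So $|\widetilde M_{ij}|\le2^{-\ell-1}$.
\end{proof}

The next lemma shows that a sparse orthonormal matrix correlates only weakly with $K$. Nothing is assumed about the positions of its nonzeros.

\begin{lemma}\label{le:corr}
For any $n\ge p$, every $W\in\St$ with $\nnz(W)\le2^\ell p$ satisfies
\[
\langle W,[K;0]\rangle\le6\ell p/\sqrt d .
\]
\end{lemma}

\begin{proof}
Let $w_i^{\T}$ be the $i$th row of $W$ and $k_i=\nnz(w_i)$. Then $\|w_i\|_2\le1$ and $\|w_i\|_1^2\le k_i$. Fix $|\rho|\le1/2$ and write $M=M(\rho)$, $\eta=2^{-\ell-1}$ and $B=d^{\ell+1}$. Put $g_i(\rho)=(Mw_i)_i$ for $i\le p$ and $g_i(\rho)=0$ for $i>p$.

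Suppose first that $k_i\le2^\ell B$. Apply Lemma~\ref{le:local} to the support of $w_i$, together with the vertex $i$ if $i\le p$. For $i\le p$, positive semidefiniteness gives $(\widetilde Mw_i)_i^2\le w_i^{\T}\widetilde Mw_i$. Hence
\[
g_i(\rho)^2\le2w_i^{\T}\widetilde Mw_i+2\eta^2k_i\le2w_i^{\T}Mw_i+3\eta k_i .
\]
These inequalities also hold for $i>p$, because $\widetilde M\succeq0$.

At most $p/B$ rows have $k_i>2^\ell B$. Each row of $M$ has at most $B$ nonzeros, all of modulus at most $1$. So $g_i(\rho)^2\le B$ and $\|M\|_2\le B$. For these rows we use
\[
g_i(\rho)^2\le2w_i^{\T}Mw_i+3B .
\]

Exact orthonormality gives $\sum_iw_i^{\T}Mw_i=\tr(MW^{\T}W)=p$. Summing over all rows,
\[
\sum_ig_i(\rho)^2\le2p+3\eta\,2^\ell p+3p<9p .
\]
Thus $\varphi(\rho)=p^{-1}\sum_{i\le p}\chi_ig_i(\rho)$ is a polynomial of degree at most $\ell$ with $|\varphi|\le3$ on $[-1/2,1/2]$. By Bernstein's inequality, a polynomial of degree at most $\ell$ that is bounded by $1$ on $[-1,1]$ has derivative at most $\ell$ at $0$. So $\varphi'(0)\le6\ell$. On the other hand, $\varphi'(0)=\sqrt d\,\langle W,[K;0]\rangle/p$.
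\end{proof}

\begin{theorem}\label{th:viol}
For all $s\ge2$, $0<\eps\le1/2$ and $\nu\ge0$, there is a pair satisfying Assumption~\ref{as:pair} such that every $W\in\St$ with $\|W-Z\|_{\F}\le\sqrt{\eps p/8}$ has
\[
\nnz(W)\ge2^{\sqrt{\eps(s-1)}/17-1}\,p .
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:hard} and let $\ell=\lceil t\sqrt d/12\rceil-1$. Since $12\sqrt2<17$, it suffices to prove $\nnz(W)\ge2^\ell p$. This is trivial if $\ell=0$. Otherwise $d\ge3$, and we choose $\mathcal G$ with the girth required above. We have $\langle Z,[K;0]\rangle=tp$ and $\|W-Z\|_{\F}\le t\sqrt p/2$. Hence
\[
\langle W,[K;0]\rangle\ge tp/2>6\ell p/\sqrt d ,
\]
and Lemma~\ref{le:corr} gives the claim.
\end{proof}

The matrix in \eqref{eq:hard} is within $O(\sqrt\eps)$ of $[I;0]$, so it is easy to round at a coarser accuracy. To remove this weakness we replace $I+tK$ by a Butterworth polynomial \cite{Bu} in $K$.

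\begin{theorem}\label{th:butter}
For $0<a<1$ there is $c_a>0$ with the following property. For all sufficiently large $s$ and all $\nu\ge0$, there is a pair satisfying Assumption~\ref{as:pair} with $\eps=s^{-a}$ such that every $W\in\St$ with $\|W-Z\|_{\F}\le\sqrt p/10$ has
\[
\nnz(W)\ge p\,\exp\!\Big(c_a\big(\log s/\log\log s\big)^{1/a}\Big).
\]
\end{theorem}

\begin{proof}
Let $k$ be the least positive integer with $k^{2k}\ge s^a$, and put $d=\lfloor s^{1/k}\rfloor-1$ and $\ell=\lfloor\sqrt d/48\rfloor$. As $s\to\infty$ we have $k=\Theta(\log s/\log\log s)$, $d\sim k^{2/a}$ and $\ell=\Theta(k^{1/a})$. Choose $\mathcal G$ for these $d$ and $\ell$. Define the real polynomial
\[
\psi(z)=\prod_{j=1}^k\Big(1+\frac{z\exp(\mathrm i\theta_j)}{2k}\Big)=\sum_{j=0}^k\psi_jz^j,\qquad\theta_j=\frac{\pi(2j-k-1)}{2k},
\]
and let $Z=[\psi(K);0]$ with $\lceil\nu p\rceil$ zero rows. This matrix is $(d+1)^k$-sparse, hence $s$-sparse.

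The numbers $\exp(2\mathrm i\theta_j)$ are the $k$th roots of $(-1)^{k+1}$. Therefore $\psi(z)\psi(-z)=1+(-z^2/(4k^2))^k$, and
\[
Z^{\T}Z=I+\big(K^{\T}K/(4k^2)\big)^k .
\]
By \eqref{eq:K}, $Z$ is within $k^{-2k}\le s^{-a}$ of its polar factor $X$.

Next, $\psi_1=1/(2k\sin(\pi/(2k)))\ge1/\pi$ and $|\psi_j|\le2^{-j}/j!$. Also $\langle K^j,K\rangle=0$ for even $j$, and $|\langle K^j,K\rangle|\le2^{j-1}p$ for odd $j$. Thus
\[
\langle W,[K;0]\rangle\ge\Big(\frac1\pi-\frac{\sinh(1)-1}{2}-\frac1{10}\Big)p>\frac p8\ge\frac{6\ell p}{\sqrt d}.
\]
Lemma~\ref{le:corr} gives $\nnz(W)>2^\ell p$.
\end{proof}

\subsection{When There Are Too Few Spare Rows}\label{sec:rows}
Here we use a counting argument. For fixed $d$ and $n/p$, it takes on the order of $dp\log p$ bits to describe a $d$-regular graph. We show that a bounded-degree zero pattern with orthogonal columns and $S$ nonzeros per column takes only on the order of $(\log S)\,p\log p$ bits.

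Consider nonzero vectors $v_1,\dots,v_j\in\bbR^n$ with supports $\mathcal S_1,\dots,\mathcal S_j$. Join two indices of $\mathcal S_i$ if both lie in $\mathcal S_l$ for some $l\ne i$. Call the resulting connected components of $\mathcal S_i$ the \emph{classes} of $v_i$.

\begin{lemma}\label{le:classes}
If $v_1,\dots,v_j$ are pairwise orthogonal, they have at most $n$ classes in total.
\end{lemma}

\begin{proof}
Restrict each vector to each of its classes. The resulting pieces are nonzero, and pieces of the same vector have disjoint supports. For $i\ne l$, the set $\mathcal S_i\cap\mathcal S_l$ lies in one class of $v_i$ and in one class of $v_l$. So the inner product of a piece of $v_i$ with a piece of $v_l$ is either an empty sum or $v_i^{\T}v_l=0$. All pieces are thus pairwise orthogonal, and there are at most $n$ of them.
\end{proof}

\begin{lemma}\label{le:count}
Let $n\ge p$, and let $k_0,k\ge1$ be integers. Consider the $n\times p$ matrices with pairwise orthogonal, possibly zero, columns that have at most $k_0$ nonzeros per column and at most $k$ per row. The number of their zero patterns is at most
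\[
(p+1)^p\,(2kk_0^2)^{k_0p}\,n^{\,n(1+\ln k_0)} .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:classes}, among any $j$ nonzero columns there is one with at most $n/j$ classes relative to the others. Choosing the last column first, we can therefore order the nonzero columns so that the $j$th has at most $\min\{k_0,n/j\}$ classes relative to its predecessors. The total number of these classes is at most
\[
\int_0^n\min\{k_0,n/x\}\,dx=n(1+\ln k_0).
\]

We encode the pattern as follows. First give the ordered list of nonzero columns, in one of at most $(p+1)^p$ ways. Then list the support of each column in turn, class by class. The class sizes of a column can be chosen in at most $2^{k_0}$ ways. The first index of a class can be chosen in at most $n$ ways. List the rest of the class so that each index shares an earlier column with an index already listed for the current column. It is then determined by that index, by an earlier column through that row, and by a position in the support of that column. This leaves at most $k_0\cdot k\cdot k_0$ choices. Multiplying these numbers gives the bound.
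\end{proof}

Since only $\nnz(W)$ will be bounded, we must first remove dense rows and columns. Deleting a row destroys orthogonality, so we delete columns only.

\begin{lemma}\label{le:clean}
Let $S\ge1$ and $k_0=\lceil24S\rceil$. There is $k$, depending only on $S$, such that in every $W\in\St$ with $\nnz(W)\le Sp$ one can set at most $p/8$ columns to zero and leave at most $k_0$ nonzeros per column and at most $k$ per row.
\end{lemma}

\begin{proof}
Let $k_{j+1}=k_0^2k_j$. For some $0\le j<k_0$, the rows whose numbers of nonzeros lie in $(k_j,k_{j+1}]$ contain at most $Sp/k_0\le p/24$ nonzeros in total. Delete the columns that meet these rows. Also delete the at most $p/24$ columns with more than $k_0$ nonzeros.

Call a row of $W$ \emph{light} if it has at most $k_j$ nonzeros, and \emph{heavy} if it has more than $k_{j+1}$. The remaining columns meet only light and heavy rows. Let $N$ of them meet a heavy row. Each shares a light row with fewer than $k_0k_j$ others. So we can greedily select at least $N/(k_0k_j)$ of them such that no two share a light row. Their restrictions to the heavy rows are nonzero and pairwise orthogonal. There are at most $Sp/k_{j+1}$ heavy rows, so
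\[
N\le k_0k_j\,Sp/k_{j+1}\le p/24 .
\]
Delete these $N$ columns as well, and take $k=k_{k_0}$.
\end{proof}

\begin{theorem}\label{th:rows}
For all $s\ge2$, $0<\eps\le1/2$ and $\nu\ge0$, there is a pair satisfying Assumption~\ref{as:pair}, with $Z$ of the form \eqref{eq:hard}, such that every $W\in\St$ with $\|W-Z\|_{\F}\le\sqrt{\eps p/8}$ has
\[
\nnz(W)\ge\frac{p}{200}\exp\Big(\frac{s-1}{4(\nu+1)}\Big).
\]
\end{theorem}

\begin{proof}
Let $\tau=\nu+1$ and $S=\exp(d/(4\tau))/200$. We may assume $S\ge1$, so that $k_0=\lceil24S\rceil\le25S$. Let $p=2dN$ with $N\to\infty$. The constants in $O(\cdot)$ may depend on $d$ and $\tau$.

Divide each side of the bipartition into $d$ groups of $N$ vertices. Join each left group to each right group by an arbitrary perfect matching. This produces $(N!)^{d^2}$ distinct simple $d$-regular graphs, and
\[
\ln\big((N!)^{d^2}\big)=\tfrac d2\,p\ln p-O(p).
\]
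Suppose that for each of them there is $W\in\St$ with $\nnz(W)\le Sp$ and $\|W-Z\|_{\F}^2\le t^2p/4$.

The matrix $Z$ has $dp$ off-diagonal nonzeros, two for each edge, and each has square $t^2/d$. So $W$ vanishes at no more than $dp/4$ of these positions. Apply Lemma~\ref{le:clean} to obtain $W'$. It vanishes at no more than $dp/4+dp/8$ of the positions. Hence fewer than $dp/4$ edges are \emph{lost}, in the sense that $W'$ vanishes at both of their positions.

The graph is determined by three items: the pattern of $W'$, the subset of its at most $k_0p$ nonzero positions that correspond to edges, and the right endpoints of the lost edges. The left endpoints of the lost edges are known from $d$-regularity. By Lemma~\ref{le:count},
\[
\tfrac d2\,p\ln p\le\Big(1+\tau(1+\ln k_0)+\tfrac d4\Big)p\ln p+O(p).
\]
But $\ln k_0\le d/(4\tau)-\ln8$. So the coefficient on the right is at most $d/2+1-\tau(\ln8-1)$, which is less than $d/2$. This is a contradiction for large $N$.
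\end{proof}

\subsection{The Two Thresholds}
We can now state the main result for the quantity \eqref{eq:Phi}.

\begin{theorem}\label{th:main}
Let $s\ge2$, $0<\eps\le1/3200$ and $\nu\ge2$. Then
\[
\max\Big\{2^{\sqrt{\eps(s-1)}/17-1},\ \tfrac1{200}\exp\Big(\frac{s-1}{4(\nu+1)}\Big)\Big\}
\le\Phi(s,\eps,\nu)\le
\begin{cases}s^{6+3\sqrt{\eps s}}&\text{if }\nu\ge s,\\[2pt] s^{(6+3\sqrt{\eps s})\,15s/\nu}&\text{if }\nu<s.\end{cases}
\]
Let $\eps$ and $\nu$ depend on $s$ within these ranges, and let $s\to\infty$. Then the following hold.
\begin{enumerate}
\item[(a)] $\Phi=s^{O(1)}$ if $\eps=O(1/s)$ and $\nu=\Omega(s)$.
\item[(b)] $\Phi=s^{O(1)}$ only if $\eps=O((\log s)^2/s)$ and $\nu=\Omega(s/\log s)$.
\item[(c)] For fixed $a,b>0$, $\Phi(s,s^{-a},s^b)=s^{O(1)}$ if and only if $a\ge1$ and $b\ge1$.
\item[(d)] $\log\Phi(s,s^{-a},s^b)$ has order $s^{(1-a)/2}$ if $0<a<1\le b$, and order $s^{1-b}$ if $0<b<1\le a$, in each case up to a factor $O(\log s)$.
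\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:round}, Corollary~\ref{co:round} and Theorem~\ref{th:batch}. For $\eps\le1/3200$ we have $20\eps\le\sqrt{\eps/8}$, so Theorems~\ref{th:viol} and~\ref{th:rows} apply to every rounding. Statements (a)--(d) follow by taking logarithms.
\end{proof}

\section{Applications}\label{sec:app}
We give three consequences for problem \eqref{eq:prob}.

\begin{example}[Stationary points of NEPvADMM]
Let $\Pi_X(A)=A-X\sym(X^{\T}A)$ be the projection onto the tangent space at $X$. In \cite{WWXL}, a triple $(X,Z,\Lambda)$ with $X\in\St$ is $\delta$-stationary if some element of
\[
\big[\,\Pi_X(\nabla f(X)+\Lambda);\ \ \partial r(Z)-\Lambda;\ \ X-Z\,\big]
\]
has Frobenius norm at most $\delta$. Suppose that $\delta\le1/2$ and that $Z$ is $s$-sparse with at least $\nnz(Z)$ spare rows. By Corollary~\ref{co:round}, formula \eqref{eq:NS} gives a $2s^4$-sparse $W\in\St$ with $\|W-X\|_{\F}\le6\delta$. Since $\|\Pi_W(A)-\Pi_X(A)\|_{\F}\le2\|A\|_2\|W-X\|_{\F}$, the triple $(W,Z,\Lambda)$ is $c\delta$-stationary with
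\[
c=7+6L_f+12\|\nabla f(X)+\Lambda\|_2 .
\]
So the orthonormal variable can be made sparse without changing the order of the residual. This holds for any method that produces such triples.
\end{example}

\begin{example}[Exact solutions of the smoothed problem]
NEPvADMM replaces $r$ by its Moreau envelope $r_\gamma$. Solving the smoothed problem exactly does not avoid the lower bounds. Let $(X,Z)$ be a pair from Section~\ref{sec:lower}, choose $\gamma\mu=\eps/\sqrt s$, and let $f(\cdot)=-\langle\nabla r_\gamma(X)+X,\cdot\rangle$. For $X'\in\St$, convexity of $r_\gamma$ gives
\[
(f+r_\gamma)(X')-(f+r_\gamma)(X)\ge-\langle X,X'-X\rangle=\tfrac12\|X'-X\|_{\F}^2 .
\]
So $X$ is the unique global minimizer. Its sparse companion $Z'$ is obtained by soft thresholding $X$ at $\eps/\sqrt s$. In each row and column, the entries of $X$ outside the support of $Z$ have Euclidean norm at most $\eps$. Hence $Z'$ is $2s$-sparse and $\|X-Z'\|_{\F}^2\le2\eps^2p$. It follows that $\|Z-Z'\|_{\F}\le3\eps\sqrt p$. The lower bounds therefore hold for $Z'$, with the error tolerances reduced by $3\eps\sqrt p$.
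\end{example}

\begin{example}[Bases of small $\ell_1$-norm]
Fix $\kappa>1$, let $0<\delta\le1$, and suppose that every row and column of $X\in\St$ has $\ell_1$-norm at most $\kappa$. Discard the entries of modulus less than $\delta^2/(36\kappa)$. The result $Z$ is $s$-sparse with $s=\lfloor36\kappa^2/\delta^2\rfloor$, each column moves by at most $\delta/6$, and $\omega(u^{(1)})\le\kappa^2$. If $n\ge2sp$, Theorem~\ref{th:round} gives $W\in\St$ with $\|W-X\|_{\F}\le\delta\sqrt p$ and at most $(6\kappa/\delta)^{\pi\kappa+8}$ nonzeros per column. This is polynomial in $1/\delta$.

For bounded $n/p$ no such bound holds. Fix $\nu$, and let $d$ be so large that $t=(\ln\kappa)/\sqrt d\le1/8$. Take $K$ from Theorem~\ref{th:rows} with $s=d+1$ and $\eps=2t^2$. The rows and columns of $X=[\exp(tK);0]$ have $\ell_1$-norm at most $\exp(t\sqrt d)=\kappa$, and $\|X-[I+tK;0]\|_2\le2t^2\le t/4$. With $\delta=t/4$, every $W\in\St$ with $\|W-X\|_{\F}\le\delta\sqrt p$ therefore has
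\[
\nnz(W)\ge\frac p{200}\exp\Big(\frac{(\ln\kappa)^2}{64(\nu+1)\delta^2}\Big).
\]
\end{example}

\section{Conclusion}\label{sec:concl}
A pair of split iterates with an $s$-sparse $Z$ can be rounded with polynomial fill-in once the violation is $O(1/s)$ and there are $\Omega(sp)$ spare rows. In the worst case over all dimensions, neither requirement can be relaxed by a power of $s$.

Several questions remain. The two thresholds are located only up to factors $(\log s)^2$ and $\log s$, and our bounds need not match when both are violated. We do not know whether the exponent $4$ in Corollary~\ref{co:round} can be lowered. Our upper bounds on $\Phi$ require $\nu\ge2$, and they use a bound on the nonzeros in every row and column rather than on their total number.

\end{document}
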